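# Round-Robin Power Control in Multi-Carrier CDMA Can Oscillate at Arbitrarily Light Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-response algorithm for the bits-per-joule power control game in multi-carrier CDMA is studied, for matched filters, no power limit, large processing gain and total load $\alpha<1$. It is shown that no positive load makes round-robin updating safe for every number of carriers. With $e^{O(1/\alpha)}$ carriers, there is an open set of channel gains for which the Nash equilibrium is unique, yet a fixed fraction of the users, starting from silence, change carriers forever. The resulting cycle lasts two rounds, and its amplitude does not vanish as the processing gain grows. For cycles of this length, the critical load with $D$ carriers is shown to be $\Theta(1/\log D)$. In contrast, if each updating user is drawn at random, the interference levels settle, up to a vanishing mean square error, for all gains and all $D$.

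## I. Introduction

Distributed power control on a single CDMA carrier is very robust. If the signal to interference plus noise ratio (SIR) targets are feasible, the users reach them in whatever order they update [5]. This covers the energy efficiency game of [6], where the best response is to aim for a fixed SIR $\gamma^*$.

Meshkati, Chiang, Schwartz, Poor and Mandayam [1] extended that game to $K$ users on $D$ carriers with processing gain $N$ (see also [2]). They showed that a best response uses only one carrier, and they let the users respond in turn. In their simulations this round-robin algorithm found an equilibrium whenever there was one, and the survey [3] reports this as a general property. The convergence proofs known to us concern very small systems, such as the two-user case of a related model in [4].

We ask a weaker question, which is meaningful even when no equilibrium exists. In a large system, does the algorithm at least bring the interference on each carrier close to a steady level, provided the total load $K\gamma^*/N$ is light? One would expect so, since only one user moves at a time and the interference is small compared with the noise. We obtain the following answers for large $N$ and total load below one.

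- For every load, suitable gains and enough carriers produce a robust oscillation of nonvanishing amplitude, although the equilibrium is unique (Propositions 1 and 2).
- The least load at which such an oscillation can have a period of two rounds lies between $(\frac12-o(1))/\ln D$ and $(2+o(1))/\ln D$ (Propositions 1 and 3).
- Drawing each updating user at random removes the oscillation for all gains and all $D$ (Proposition 4).

Cycling despite a unique equilibrium is known for iterative waterfilling under strong interference [7], and oscillation is known for routing with outdated information [8]. Here the interference is weak and every measurement is current. In the related association game of [9], all powers are readjusted after each move, which removes the lag that drives our examples. A similar contrast between cyclic and random orders occurs for the alternating direction method of multipliers [10]. Our construction rests on the counter-current principle that many pairwise averagings can imitate a permutation (see [11]). We prove the quantitative form that is needed.

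Sections II and III describe the algorithm and its steady level. Section IV constructs the oscillations, and Section V bounds the load that they require. Section VI treats random updates, Section VII treats two carriers, and Section VIII concludes.

## II. Background

User $k$ has path gain $h_{k\ell}>0$ and power $p_{k\ell}$ on carrier $\ell$. With matched filters and noise power $\sigma^2$, its SIR there is
$$\gamma_{k\ell}=\frac{p_{k\ell}h_{k\ell}}{\sigma^2+\frac1N\sum_{j\ne k}p_{j\ell}h_{j\ell}} .$$
Its utility is proportional to $\sum_\ell f(\gamma_{k\ell})/\sum_\ell p_{k\ell}$, where $f$ is a sigmoidal efficiency function. As in the simulations of [1], powers are not capped. By [1, Proposition 1], a best response transmits only on a carrier that requires the least power to reach $\gamma^*$, and it reaches $\gamma^*$ exactly. Here $\gamma^*$ is the positive solution of $f(\gamma)=\gamma f'(\gamma)$.

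A *state* therefore gives each user a carrier $a_k$ and a normalized received power $q_k=p_{ka_k}h_{ka_k}/(N\sigma^2)$. Put
$$\beta=\frac{\gamma^*}{N},\qquad S_\ell=1+\sum_{k:\,a_k=\ell}q_k,\qquad y_\ell=\ln S_\ell,\qquad g_{k\ell}=\ln h_{k\ell}.$$
We call $y_\ell$ the *level* of carrier $\ell$. A superscript $-k$ means that user $k$ is omitted from the sum. An update of user $k$ is
$$a_k\leftarrow\arg\min_\ell\,(y^{-k}_\ell-g_{k\ell}),\qquad q_k\leftarrow\beta S^{-k}_{a_k},\tag{1}$$
where ties favor the current carrier. We call $y_\ell^{-k}-g_{k\ell}$ the *cost* of carrier $\ell$. As in [1], the Nash equilibria are the states that no update changes. A *round* of the round-robin algorithm updates users $1,\dots,K$ in order.

The *load* of a set of users is $\beta$ times its size. Throughout, we assume
$$K\beta\le\alpha<1 ,$$
so that even one carrier could support all users. Let $B=2/(1-\alpha)$, and call a state *admissible* if every $q_k\le\beta B$. In such a state,
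$$1\le S_\ell\le B,\qquad 0\le y_\ell-y_\ell^{-k}\le\beta B .\tag{2}$$
An update yields $q_k/\beta\le1+\alpha\max_j q_j/\beta$, so admissibility is preserved. On a periodic round-robin trajectory, and in particular at an equilibrium, the same inequality gives $q_k/\beta\le1/(1-\alpha)$ and $S_\ell\le1/(1-\alpha)$.

We write $\mathbf e_\ell$ for the unit vectors of $\mathbb R^D$, $\|\cdot\|$ for the Euclidean norm, and $H_D=\sum_{m=1}^D1/m$. Scalar functions act on vectors coordinatewise. Every state satisfies
$$\sum_k\frac{q_k}{S_{a_k}}\,\mathbf e_{a_k}=1-e^{-y}.\tag{3}$$

## III. The Steady Interference Level

Since an equilibrium need not exist, we use the Wardrop relaxation [12] as a reference. Give each user a probability vector $x_k$ on the carriers, put $\rho=\beta\sum_kx_k$, and minimize
$$-\sum_\ell\int_0^{\rho_\ell}\ln(1-u)\,du-\beta\sum_{k,\ell}x_{k\ell}g_{k\ell}.$$
By strict convexity, all minimizers $x^*$ have the same $\rho^*$. Define $S^*=1/(1-\rho^*)$ and the *steady level* $y^*=\ln S^*$. By the first-order conditions, $x$ is a minimizer if and only if every $x_k$ is supported on carriers that minimize $-\ln(1-\rho_\ell)-g_{k\ell}$.

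The gains have *margin* $\eta>0$ if each user has a carrier $a_k^*$ such that
$$y^*_\ell-g_{k\ell}\ge y^*_{a_k^*}-g_{ka_k^*}+\eta\qquad\text{for all }\ell\ne a_k^* .$$
Proposition 4, whose proof does not use Sections IV and V, implies two facts. Every equilibrium satisfies $\|y-y^*\|^2=O(\beta)$. Also, a fixed margin guarantees exactly one equilibrium for large $N$.

**Lemma 1:** Let $y\in[0,\ln B]^D$. Suppose that for each $k$ the carrier $j_k$ minimizes $y_\ell-g_{k\ell}$ to within $\zeta$. Then
$$\Big\langle y-y^*,\ \beta\sum_k\mathbf e_{j_k}-(1-e^{-y})\Big\rangle\le K\beta\zeta-\frac{\|y-y^*\|^2}{B}.$$

*Proof:* We have $\langle y-g_k,\mathbf e_{j_k}-x_k^*\rangle\le\zeta$ and $\langle y^*-g_k,\mathbf e_{j_k}-x_k^*\rangle\ge0$. Hence $\langle y-y^*,\mathbf e_{j_k}-x_k^*\rangle\le\zeta$. Since $\beta\sum_kx_k^*=1-e^{-y^*}$, the left side of the claim is at most $K\beta\zeta+\langle y-y^*,e^{-y}-e^{-y^*}\rangle$. The derivative of $e^{-u}$ is at most $-1/B$ on $[0,\ln B]$, which gives the claim. ∎

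## IV. Persistent Oscillation at Light Load

Suppose that the deviation $y-y^*$ changes sign in every round. Users who change carriers move load from a higher coordinate of the deviation to a lower one, which damps it. Users who stay put match their powers to the current deviation, which amplifies it slightly. We first show that damping moves can negate a vector almost exactly, so that very little amplification is needed. Define
$$R_D=\sum_{1\le j<D/2}\frac{2}{4j-1}\ \ge\ \frac12\ln\frac D2 .$$

**Lemma 2:** Let $0<R<R_D$. There is a vector $v\in\mathbb R^D$ with $2v_1-1=R$, and a sequence $v^0=v,\ v^1,\dots,v^L=\mathbf e_1-v$, in which each step has the form
$$v^b=v^{b-1}-\phi_b(\mathbf e_{i_b}-\mathbf e_{j_b}),\qquad\phi_b>0,\qquad v^b_{i_b}>v^b_{j_b}.$$

*Proof:* Let $s_j$ exchange coordinates $j$ and $j+1$, and let $A_j=(I+s_j)/2$ average them. For $i\le D/2$, the product $s_is_{i+1}\cdots s_{D-i}\cdots s_{i+1}s_i$ exchanges coordinates $i$ and $D+1-i$. Multiplying these products expresses the reversal of all coordinates as $\Pi=s_{c_m}\cdots s_{c_1}$. For $j<D/2$, the index $j$ occurs $2j$ times in this word, and the index $D-j$ occurs $2j-1$ times.

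Put $\pi_b=s_{c_b}\cdots s_{c_1}$, with $\pi_0=I$. The matrix $E_b=\pi_{b-1}^{-1}A_{c_b}\pi_{b-1}$ averages two coordinates. Since $s_jA_j=A_j$, it also equals $\pi_b^{-1}A_{c_b}\pi_{b-1}$. Therefore
$$E_m\cdots E_1=\Pi Q,\qquad\text{where }Q=A_{c_m}\cdots A_{c_1}.$$

For $\theta\in[0,1]$, let $P(\theta)$ be the product of the matrices $(1-\theta)I+\theta E_b$ in the same order. Each factor strictly shortens every vector that it does not fix, so $-1$ is not an eigenvalue of $P(\theta)$. Thus $v(\theta)=(I+P(\theta))^{-1}\mathbf e_1$ is continuous in $\theta$, and $2v_1(0)-1=0$.

Now take $v=v(1)$, so that $Qv=\Pi(\mathbf e_1-v)$. Averaging preserves sums, and hence $\sum_iv_i=1/2$. Apply the factors of $Q$ to $v$ one at a time. The net amount moved from coordinate $j$ to coordinate $j+1$ is
$$F_j=\sum_{i\le j}(v-Qv)_i=\sum_{i\le j}(v_i+v_{D+1-i}).$$
It follows that $F_j+F_{D-j}=1$. An averaging that moves an amount $\phi$ lowers the squared norm by $2\phi^2$. For each $j<D/2$, the $4j-1$ signed amounts moved at indices $j$ and $D-j$ add up to one. The Cauchy–Schwarz inequality, used as in the Nash-Williams resistance bound [13], gives
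$$2v_1-1=\|v\|^2-\|\mathbf e_1-v\|^2=\|v\|^2-\|Qv\|^2\ge R_D .$$

Hence $2v_1(\theta)-1=R$ for some $\theta\in(0,1)$. Apply the factors of $P(\theta)$ to $v(\theta)$. Each either does nothing or brings two coordinates closer while keeping their strict order. Discarding the idle steps gives the required sequence. ∎

**Proposition 1:** Let $0<\alpha<1$ and $R_D\tanh\alpha>1$. There is $c=c(\alpha,D)>0$ such that, for all large $N$ and $K=\lfloor\alpha/\beta\rfloor$, some gains and some admissible initial state have the following properties.

(a) The gains have margin $c$, and the game has exactly one Nash equilibrium.

(b) The round-robin algorithm converges to a cycle of two rounds. In every round at least $cK$ users change carriers, and $|y_1-y_1^*|\ge c$ at the end of the round.

Both properties persist if each gain and each initial $q_k$ is multiplied by any factor in $[e^{-c},e^c]$.

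*Proof:* Apply Lemma 2 with $R=\coth\alpha$. Then $v_1>1$ and
$$(v_1-1)(e^{2\alpha}-1)=1.\tag{4}$$
Let $\mu\in(0,1]$ be a lower bound on all the gaps $v^b_{i_b}-v^b_{j_b}$. Fix a small $\epsilon>0$, put $\delta=\mu\epsilon/8$, and assume $\beta\le\epsilon^2$. Implied constants depend only on $\alpha$ and $D$.

*The system.* The update order begins with groups $1,\dots,L$ of *hoppers*. Group $b$ has $2\lfloor\epsilon\phi_b/(2\beta)\rfloor$ members. The remaining users are *residents*, and their load is $\alpha-O(\epsilon)$.

The *reference assignment* puts half of group $b$ on carrier $i_b$, the other half on $j_b$, and all residents on carrier 1. Let $K_\ell^*$ be the number of users that it puts on carrier $\ell$, and set $S_\ell^*=1/(1-\beta K_\ell^*)$ and $y^*=\ln S^*$. Choose the gains as follows.

- A hopper has $g_{k\ell}=y_\ell^*+\delta$ on its reference carrier, and $g_{k\ell}=y_\ell^*$ on the other carrier of its group.
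- A resident has $g_{k1}=y_1^*$.
- All other $g_{k\ell}$ equal $-1$.

We allow each $g_{k\ell}$ to be perturbed by up to $\delta/4$. The reference assignment satisfies the first-order conditions of Section III with margin $\delta/2$. So $y^*$ is indeed the steady level, and (a) follows from Proposition 4.

*The predicted trajectory.* Schedule group $b$ on $j_b$ in odd rounds and on $i_b$ in even rounds. Schedule the residents on carrier 1 throughout. For the $r$th member $k$ of group $b$, let
$$w^k=v^{b-1}-\frac{r\beta}{\epsilon}(\mathbf e_{i_b}-\mathbf e_{j_b}).$$
This vector lies between $v^{b-1}$ and $v^b$. For the $r$th resident $k$, let $w^k$ be $\mathbf e_1-v$ with its first coordinate multiplied by $e^{2r\beta}$. With $\chi_n=(-1)^{n+1}$, put
$$\hat S_\ell(k,n)=S_\ell^*(1+\epsilon\chi_nw^k_\ell).$$
Call the update of user $k$ in round $n$ *regular* if it selects the scheduled carrier $\ell$ and $|q_k/\beta-\hat S_\ell(k,n)|\le\delta$. Start from any state that satisfies these conditions with $n=0$. Such a state is admissible for small $\epsilon$. We show by induction that all updates are regular.

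*The interference seen by user $k$ in round $n$.* Suppose first that every other user $k'$ has exactly the predicted power from its last update, made in round $n'\in\{n-1,n\}$. Let $K_\ell$ count the other users on carrier $\ell$. Since $1+\beta K_\ell^*S_\ell^*=S_\ell^*$,
$$\frac{S_\ell^{-k}}{S_\ell^*}=1+\beta(K_\ell-K_\ell^*)+\epsilon\beta\sum_{k'\ne k:\,a_{k'}=\ell}\chi_{n'}w_\ell^{k'}.\tag{5}$$

At the start of the round, the vector with entries $\beta(K_\ell-K_\ell^*)$ equals, up to $O(\beta)$,
$$\frac{\epsilon\chi_n}{2}\sum_b\phi_b(\mathbf e_{i_b}-\mathbf e_{j_b})=\epsilon\chi_n\big(v-\tfrac12\mathbf e_1\big).$$
Each move in group $b$ adds $-\beta\chi_n(\mathbf e_{i_b}-\mathbf e_{j_b})$. Up to $O(\beta)$, this vector therefore equals $\epsilon\chi_n(w^k-\frac12\mathbf e_1)$ when $k$ is a hopper, and $\epsilon\chi_n(\frac12\mathbf e_1-v)$ when $k$ is a resident.

The hoppers have load $O(\epsilon)$, so they contribute $O(\epsilon^2)$ to the last term of (5). The residents contribute only for $\ell=1$. Put $\tau=r\beta$ if $k$ is the $r$th resident, and $\tau=0$ if $k$ is a hopper. Up to $O(\epsilon^2)$, the residents' contribution is
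$$\epsilon\chi_n(1-v_1)\Big(\int_0^\tau e^{2u}du-\int_\tau^\alpha e^{2u}du\Big)=\epsilon\chi_n\Big[(1-v_1)(e^{2\tau}-1)+\tfrac12\Big],$$
where we used (4). In every case, the right side of (5) is $1+\epsilon\chi_nw_\ell^k+O(\epsilon^2)$.

By the induction hypothesis, each actual power differs from the predicted one by at most $\beta\delta$. Hence, for small $\epsilon$ and all $\ell$,
$$|S_\ell^{-k}-\hat S_\ell(k,n)|\le\alpha\delta+O(\epsilon^2)\le\delta.\tag{6}$$

*The decision.* By (6), $y_\ell^{-k}-y_\ell^*$ is within $\delta+O(\epsilon^2)$ of $\epsilon\chi_nw_\ell^k$. Carriers with nominal $g_{k\ell}=-1$ are therefore not chosen, which settles the residents. A hopper in group $b$ has $w^k_{i_b}-w^k_{j_b}\ge\mu$. Its scheduled carrier is thus cheaper than its other carrier by at least
$$\mu\epsilon-2\delta-\tfrac32\delta-O(\epsilon^2)>0.$$
Together with (6), this shows that the update is regular.

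Every hopper therefore moves in every round. At the end of each round, $|y_1-y_1^*|\ge\epsilon v_1-\delta-O(\epsilon^2)\ge\epsilon/2$.

Finally, for two trajectories with the same carrier schedule, (1) shrinks the largest difference between powers by a factor $\alpha$ per round. Comparing the trajectory with its shift by two rounds proves convergence to a cycle. Taking $q_k=\beta\hat S_{a_k}(k,0)$ initially, and $c$ small, gives all the claims. ∎

For example, $R_{11}>1.37$, so eleven carriers suffice at total load $0.93$. For any $\alpha$, it suffices that $D>2e^{2\coth\alpha}$. The special initial state can be dispensed with, at the price of a constant factor in the load.

**Proposition 2:** There is an absolute constant $C$ with the following property. Let $0<\alpha<1$ and $D\ge e^{C/\alpha}$. For some $c(\alpha,D)>0$ and all large $N$, there are a $K\le\alpha/\beta$ and an open set of gains for which (a) holds, and (b) holds from the third round on, when all users are initially silent.

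*Proof:* Let $\lambda=\min(\alpha/50,\lambda_0)$, where $\lambda_0$ is a small absolute constant. For large $C$, Proposition 1 applies with load $\lambda$ and $D-2$ carriers. Call its users *originals*, and let $(a_k^0,q_k^0)$ be their initial state, with totals $S_\ell^0$. In this proof implied constants are absolute. Take $\epsilon$ and $\beta$ so small that $\delta\le\lambda^2$, $D\beta\le\lambda^2$ and $q_k^0=\beta(1+O(\lambda))$.

Add two carriers $X$ and $Y$, and give the originals $g_{kX}=5\lambda$. Add the following users, with loads rounded down to multiples of $\beta$. All new values of $g$ that are not specified equal $-1$.

- *Switchers* update first. They have load $10\lambda$, with $g_{kX}=0$ and $g_{kY}=15\lambda$.
- *Anchors* update second. They have load $30\lambda$, with $g_{kY}=0$.
- *Placeholders* are interleaved with the originals. Each old carrier $\ell$ has $m_\ell$ of them, with $g_{k\ell}=0$ and $g_{kY}=35\lambda$. Here $m_\ell$ is the least integer with $(1+\beta)^{m_\ell}\ge S_\ell^0$.

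The placeholders have total load at most $\lambda+O(\lambda^2)$, so the whole system has load at most $43\lambda<\alpha$. After a silent start, every transmitting user has $q_k=\beta(1+O(\lambda))$. Each level thus equals the transmitting load on its carrier, up to $O(\lambda^2)$.

Anchors always choose $Y$. Following the updates in order gives the costs below, in units of $\lambda$ and up to $O(\lambda)$. The choice made is in bold.

| Users | Round 1 | Later rounds |
|---|---|---|
| Switchers | **Y** $\le-5$; X $\ge0$ | **X** $\le11$; Y $\ge15$ |
| Placeholders | **own old carrier** $\le1$; Y $\ge5$ | **Y** $\le-4$; own old carrier $\ge0$ |
| Originals | **X** $\le-4$; old carriers $\ge-1$ | **best old carrier** $\le2$; X $\ge5$ |

In round 1, the placeholders on carrier $\ell$ take the powers $\beta(1+\beta)^r$ for $0\le r<m_\ell$, however they are interleaved. Each power is at most $2\beta$, and their sum is at least $S_\ell^0-1$. We can therefore interleave them so that, for every original $k$, those that follow $k$ have total power within $2\beta$ of
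$$\sum_{k'>k:\ a^0_{k'}=\ell}q_{k'}^0,$$
where the sum is over originals.

In round 2, the remaining placeholders then stand in for the originals that have not yet updated, with an error $O(\beta)$ that (6) absorbs. After round 2 all placeholders have left the old carriers. The induction of Proposition 1 thus applies with a delay of one round.

Extend the reference assignment by putting the switchers on $X$, and the anchors and placeholders on $Y$. The last column of the table holds there too, so the margin remains at least $\delta/2$. All comparisons survive small perturbations of the gains. ∎

## V. The Load Required for a Two-Round Cycle

We now show that the logarithm in $R_D$ reflects a real limit. Let $T_m(v)$ be the sum of the $m$ largest of the numbers $|v_\ell|$, with $T_0=0$. For $m\ge1$ this is a permutation-invariant norm, and $T_m(v)\le\|v\|_1$.

**Lemma 3:** Let $v:[0,1]\to\mathbb R^D$ be Lipschitz with $v(1)=-v(0)$, and let $J\ge0$. If $T_m(v(t))-Jt$ is nonincreasing for every $m$, then $\max_t\|v(t)\|_\infty\le JH_D$.

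*Proof:* Write $T_m$ for $T_m(v(t))$. Then $u_m=T_m-T_{m-1}$ is the $m$th largest absolute coordinate. Almost everywhere, $-u_m'\le J-T_m'$. The right side is nonnegative, and its integral is $J$ because $T_m$ has equal values at $0$ and $1$. So the total downward variation of each $u_m$ is at most $J$.

Number the coordinates so that the peaks $M_\ell=\max_t|v_\ell(t)|$ are nonincreasing, and put $M_{D+1}=0$. Fix $m$ and let $\tau=M_{m+1}$. Each $|v_\ell|$ has equal end values and vanishes somewhere. For $\ell\le m$, the downward variation of $(|v_\ell|-\tau)_+$ is therefore at least $M_\ell-\tau$.

Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence the functions $(|v_\ell|-\tau)_+$ have the same total downward variation as their rearrangements $(u_r-\tau)_+$. The latter vanish for $r>m$, so
$$\sum_{\ell\le m}(M_\ell-M_{m+1})\le mJ .$$

We finish with a harmonic recursion of the kind used in [14]. Let $\bar M_m$ be the mean of the first $m$ peaks. For $m<D$,
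$$\bar M_m-\bar M_{m+1}=\frac{\bar M_m-M_{m+1}}{m+1}\le\frac J{m+1}.$$
Also $\bar M_D\le J$. Summing gives $M_1\le JH_D$. ∎

**Proposition 3:** Fix $D$ and $\alpha<1/(2H_D+1)$. Then $\max_t\|y(t)-y^*\|\to0$ as $N\to\infty$, uniformly over all $K\le\alpha/\beta$, all gains, and all round-robin trajectories that repeat after two rounds. Here $y(t)$ is the level vector after $t$ updates.

*Proof:* Put $v(t)=y(t)-y(t+K)$, so that $v(t+K)=-v(t)$. Let $M=\max_t\|v(t)\|_\infty$.

Suppose update $t$ takes user $k$ from carrier $i$ to carrier $j$, possibly with $i=j$. Then update $t+K$ takes it from $j$ to $i$. Let $w=y^{-k}(t)-y^{-k}(t+K)$. Adding the two optimality conditions in (1) gives $w_i\ge w_j$. With $\beta'=\ln(1+\beta)$, the power rule and periodicity give
$$\begin{aligned}y(t-1)&=y^{-k}(t)+\ln(1+\beta e^{-w_i})\,\mathbf e_i,\\ y(t)&=y^{-k}(t)+\beta'\mathbf e_j,\\ y(t+K-1)&=y^{-k}(t+K)+\ln(1+\beta e^{w_j})\,\mathbf e_j,\\ y(t+K)&=y^{-k}(t+K)+\beta'\mathbf e_i.\end{aligned}\tag{7}$$
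We have $\|w\|_\infty\le M+\beta$ and $e^{|w_\ell|}\le1/(1-\alpha)$. Each of the two logarithms in (7) therefore differs from $\beta'$ by at most $\kappa=\beta(M+\beta)/(1-\alpha)$.

Thus $v(t)=w-\beta'(\mathbf e_i-\mathbf e_j)$, while $v(t-1)$ is within $2\kappa$ of $\tilde v=w+\beta'(\mathbf e_i-\mathbf e_j)$ in the $\ell_1$ norm. Since $w_i\ge w_j$, the vector $v(t)$ is a convex combination of $\tilde v$ and the vector obtained from $\tilde v$ by exchanging coordinates $i$ and $j$. It follows that
$$T_m(v(t))\le T_m(v(t-1))+2\kappa.\tag{8}$$

Suppose that $M\to M_0>0$ along a sequence of such trajectories with $\beta\to0$. The steps of $v$ are $O(\beta)$ and $v(K)=-v(0)$, so $K\to\infty$. The linear interpolations of $t/K\mapsto v(t)$ on $[0,1]$ are uniformly bounded and uniformly Lipschitz. Hence a subsequence converges uniformly. By (8), its limit satisfies Lemma 3 with $J=2\alpha M_0/(1-\alpha)$. This gives $M_0\le2\alpha H_DM_0/(1-\alpha)<M_0$, a contradiction. Therefore $M\to0$ uniformly.

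By (7), the sum $y(t)+y(t+K)$ changes by at most $2\kappa$ per step, and it has period $K$. Together with $M\to0$, this shows that all the vectors $y(t)$ lie within $o(1)$ of each other. At any time, each $a_k$ therefore minimizes $y_\ell-g_{k\ell}$ to within $o(1)$, and $q_k/S_{a_k}=\beta(1+o(1))$. By (3), $\beta\sum_k\mathbf e_{a_k}-(1-e^{-y})=o(1)$. Lemma 1 now gives $\|y-y^*\|=o(1)$. ∎

Let $\alpha_2(D)$ be the supremum of the loads $\alpha<1$ for which the conclusion of Proposition 3 holds. For $D\ge11$, Propositions 1 and 3 give
$$\frac1{2H_D+1}\le\alpha_2(D)\le\operatorname{artanh}\frac1{R_D}.$$
Both bounds are of order $1/\ln D$. The total load that is guaranteed to be free of these cycles thus tends to zero as carriers are added.

## VI. Updating in Random Order

Now let the user for each update be drawn uniformly and independently. Independent Poisson clocks of equal rate achieve this without coordination.

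**Proposition 4:** Let $K\beta\le\alpha<1$, and start from any admissible state. There is a constant $C_\alpha$, independent of $D$, $K$, $N$ and the gains, such that the following hold.

(a) After $t$ updates,
$$\mathbb E\|y(t)-y^*\|^2\le C_\alpha\big(e^{-(1-\alpha)t/K}+\beta\big).$$

(b) If the gains have margin $\eta$ and $\beta\le\beta_0(\alpha,\eta)$, then there is exactly one Nash equilibrium, and the algorithm converges to it almost surely. The expected time of the last carrier change is at most $C_\alpha K\ln(1/\beta)$.

*Proof:* Implied constants depend only on $\alpha$. Put $z=y-y^*$. If user $k$ is drawn and selects carrier $j_k$, then $z$ changes by
$$\ln(1+\beta)\,\mathbf e_{j_k}+\ln\Big(1-\frac{q_k}{S_{a_k}}\Big)\mathbf e_{a_k}=\beta\,\mathbf e_{j_k}-\frac{q_k}{S_{a_k}}\mathbf e_{a_k}+O(\beta^2),$$
with the error measured in the $\ell_1$ norm. By (2), $\|z\|_\infty\le\ln B$ and Lemma 1 applies with $\zeta=\beta B$. Averaging over $k$ and using (3), we obtain
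$$\mathbb E\big[\|z(t+1)\|^2\mid\text{state at time }t\big]\le\Big(1-\frac{1-\alpha}{K}\Big)\|z(t)\|^2+C'\beta^2\tag{9}$$
for some $C'=C'(\alpha)$. Moreover, $\|z(0)\|\le\|y(0)\|_1+\|y^*\|_1\le2\alpha B$. Iterating (9) proves (a).

For (b), let $\mathcal L$ be the set of admissible states in which every user has
$$a_k=a_k^*,\qquad e^{-\eta/3}\le\frac{q_k}{\beta S^*_{a_k^*}}\le e^{\eta/3}.$$
Take $\beta B\le\eta/12$. In $\mathcal L$,
$$S_\ell^*e^{-\eta/3}\le1+(S_\ell^*-1-\beta S_\ell^*)e^{-\eta/3}\le S_\ell^{-k}\le1+(S_\ell^*-1)e^{\eta/3}\le S_\ell^*e^{\eta/3}.$$
By the margin, every update preserves $\mathcal L$. The carriers are fixed in $\mathcal L$, and the power map is a contraction with factor $\alpha$ in the maximum norm. Hence $\mathcal L$ contains exactly one equilibrium. A trajectory in $\mathcal L$ converges to it if every user is drawn infinitely often, which holds almost surely.

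From any admissible state, run $\lceil BK\ln(1/\beta)\rceil$ updates. By (a), $\mathbb E\|z\|^2=O(\beta)$. Then run $t_0=\lceil2K\ln(1/\beta)\rceil$ further updates, indexed by $t$. By (9), $\|z(t)\|^2+C'\beta^2(t_0-t)$ is a nonnegative supermartingale. By the maximal inequality, $\|z\|$ exceeds $\eta/4$ during this stretch with probability $O(\eta^{-2}\beta\ln(1/\beta))$. Some user is missed with probability at most $K\beta^2\le\beta$.

If neither event occurs, every user updates while seeing levels within $\eta/3$ of $y^*$, so the final state lies in $\mathcal L$. For small $\beta$ this has probability at least $1/2$. Repeating the trial gives almost sure convergence and the time bound. Finally, any equilibrium is admissible and is unchanged by updates, so it must be the one in $\mathcal L$. ∎

In particular, for large $N$, random updating finds the exact equilibrium of the systems constructed in Section IV.

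## VII. Special Case of Two Carriers

Exact convergence can already fail with two carriers, the case simulated in [1]. The oscillation in the next example has size only $O(\beta)$.

**Proposition 5:** Let $D=2$, $K=4$, $4\beta<1$ and $r=1+\beta$. Suppose that users 1 and 3 favor carrier 1, and users 2 and 4 favor carrier 2. Suppose also that each user's ratio $\vartheta_k$ of favored to unfavored gain satisfies
$$r<\vartheta_k<(r^3-\beta)/r .$$
Then the equilibrium is unique, but the round-robin algorithm has a cycle of three rounds.

*Proof:* The interval is nonempty because $r^3-\beta-r^2=\beta(r^2-1)>0$.

At an equilibrium with $n$ users on a carrier, $S_\ell^{-k}$ equals $\Theta_n=1/(1-(n-1)\beta)$ for those users and $r\Theta_n$ for the others. Placing everyone on their favored carrier therefore gives an equilibrium. In any other assignment, some user is on its unfavored carrier, and that carrier has $n\ge2$ users. This user leaves, since $r\Theta_{4-n}<\vartheta_k\Theta_n$.

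Start users 2, 3 and 4 on carrier 2 with powers $\beta$, $\beta r$ and $\beta r^2$. Start user 1 on carrier 1 with power $\beta r^2$. We claim that successive updates select the carriers $1,1,1,2,2,2,1,1,1,\dots$. In each run of three, the values of $S^{-k}$ on the selected carrier and on the other carrier are, in turn,
$$(1,\ r^3),\qquad(r,\ r^3-\beta),\qquad(r^2,\ 1+\beta r^2).$$
The first and third users of a run favor the selected carrier. The first choice is clearly optimal, and the third is optimal because $r^2/\vartheta_k<r<1+\beta r^2$. The second choice is optimal because $\vartheta_kr<r^3-\beta$. The three new powers are again $\beta$, $\beta r$ and $\beta r^2$, so the state recurs after twelve updates. ∎

## VIII. Conclusion

In the multi-carrier power control game with matched filters, a unique equilibrium and a light load do not ensure that round-robin best responses settle, even approximately. With enough carriers, carrier changes can reverse the interference pattern with so little loss that the power adjustments of the other users sustain it. For two-round cycles, the critical total load is $\Theta(1/\log D)$. Random updating avoids the effect at every total load below one.

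The examples use constructed gains, and their amplitude, although independent of $N$, may be small. They do not show that oscillation is likely under independent Rayleigh fading. Whether longer cycles or aperiodic trajectories can sustain a nonvanishing amplitude at loads much smaller than $1/\log D$ remains open.

## References

[1] F. Meshkati, M. Chiang, S. C. Schwartz, H. V. Poor and N. B. Mandayam, "A non-cooperative power control game for multi-carrier CDMA systems," *Proc. IEEE WCNC*, 2005. arXiv:cs/0501064.

[2] F. Meshkati, M. Chiang, H. V. Poor and S. C. Schwartz, "A game-theoretic approach to energy-efficient power control in multicarrier CDMA systems," *IEEE J. Sel. Areas Commun.*, vol. 24, pp. 1115–1129, 2006.

[3] F. Meshkati, H. V. Poor and S. C. Schwartz, "Energy-efficient resource allocation in wireless networks: An overview of game-theoretic approaches," arXiv:0705.1787, 2007.

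[4] N. A. Warsi, "Power control in multiuser multicarrier wireless data networks," arXiv:1201.6499, 2012.

[5] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, 1995.

[6] D. J. Goodman and N. B. Mandayam, "Power control for wireless data," *IEEE Pers. Commun.*, vol. 7, pp. 48–54, 2000.

[7] A. Leshem and E. Zehavi, "Game theory and the frequency selective interference channel: A tutorial," arXiv:0903.2174, 2009.

[8] S. Fischer and B. Vöcking, "Adaptive routing with stale information," *Theoret. Comput. Sci.*, vol. 410, 2009.

[9] C. Singh, A. Kumar and R. Sundaresan, "Combined base station association and power control in multi-channel cellular networks," arXiv:1112.1892, 2011.

[10] R. Sun, Z.-Q. Luo and Y. Ye, "On the efficiency of random permutation for ADMM and coordinate descent," *Math. Oper. Res.*, vol. 45, 2020.

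[11] T. Fritz and N. Rivera, "Dynamics from iterated averaging," arXiv:2508.21416, 2025.

[12] M. Beckmann, C. B. McGuire and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[13] C. St. J. A. Nash-Williams, "Random walk and electric currents in networks," *Proc. Cambridge Philos. Soc.*, vol. 55, 1959.

[14] P. F. Dietz and D. D. Sleator, "Two algorithms for maintaining order in a list," *Proc. ACM STOC*, 1987.
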